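# Online Resource Allocation with Replenishable Budgets and No Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online resource allocation (ORA) with replenishable budgets, an action may consume some resources while restoring others. Known guarantees for the general problem are additive and deteriorate as the per-round margin vanishes. They therefore say nothing about a system that lives off its own replenishments. We show that the margin can be replaced by a one-time reserve whose size does not depend on the horizon.

Suppose that arbitrary requests arrive in random order, rewards are arbitrary real numbers, and consumption vectors in $\mathbb R^m$ have Euclidean norm at most $L$. A reserve of $\mathcal O(L\log(2m)/\varepsilon)$ units per resource lets an online algorithm earn a $1-\varepsilon$ fraction of the hindsight optimum without ever running out of stock. No Slater, connectivity or non-degeneracy condition is needed. The reserve is optimal up to a universal constant, even for algorithms that know the future. The algorithm attaining this bound is not computationally efficient. For non-negative rewards, a polynomial-time variant needs a reserve that is larger by a polylogarithmic factor.

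## 1 Introduction

In *online resource allocation* (ORA), requests arrive over $T$ rounds. Each request offers a menu of actions, with their rewards and their consumption of $m$ resources. When consumption is non-negative, the random-order problem is well understood. A budget of $\Theta(\log(2m)/\varepsilon^2)$ times the largest consumption is necessary and sufficient for competitive ratio $1-\varepsilon$ [3, 17]. This guarantee is multiplicative, requires no bound on the rewards, and does not depend on $T$.

Chiefari, Stradi and Marchesi [12] study ORA with *replenishable* budgets, where consumption may have either sign. For i.i.d. requests with rewards in $[0,1]$, they prove regret $\mathcal O(m\sqrt T/(\rho+\beta))$. Here $\rho$ is the per-round budget and $\beta$ is the replenishment guaranteed by the void action. The bound is informative only when the resources available for free, $(\rho+\beta)T$, exceed $m\sqrt T$.

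Many systems with replenishment have no such margin. A dealer sells only what it has bought, and a fleet gains a vehicle in one place by losing it in another. Replenishment also costs money, so the optimal profit may be tiny compared with the turnover, and an additive error may exceed it. This leads to the following question:

> *How much stock does an online algorithm need in order to be nearly optimal when there is no margin at all?*

We determine this amount up to a universal constant. It does not grow with the horizon.

### 1.1 Original Contribution

We give the algorithm a *reserve* of $W$ extra units of each resource. The benchmark has no reserve, but it knows all requests and only has to meet its budget at the end. We allow $\rho=\beta=0$.

- **A constant reserve suffices** (Theorem 4.2). For arbitrary real rewards and consumption vectors of Euclidean norm at most $L$, we obtain competitive ratio $1-\mathcal O(L\log(2m)/W)$ in random order. For consumption in $[-1,1]^m$, the ratio is $1-\mathcal O(\sqrt{m\log(2m)}/W)$. Feasibility holds at every round, even if at most $W$ units of each resource can be stored.
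- **The reserve is optimal** (Theorem 4.5). The Euclidean bound is tight in $L$, $m$ and $\varepsilon$ simultaneously. The bound for $[-1,1]^m$ is tight up to logarithmic factors.
- **The reserve can be earned** (Corollary 4.3). In the model of [12], with no extra stock, the ratio tends to one as $(\rho+\beta)T\to\infty$, however slowly, for fixed $m$. The argument also covers stochastic versions of the two extensions proposed in [12].
- **A polynomial-time variant** (Theorem 4.6). For non-negative rewards, one linear program per round and a reserve of $\mathcal O(L\log^2(2mT/\varepsilon)/\varepsilon)$ suffice.

| | Arrivals | Consumption | Rewards | Guarantee |
|---|---|---|---|---|
| [17] | random order | $[0,1]^m$ | $\mathbb R_{\ge0}$ | ratio $1-\mathcal O\big(\sqrt{\log(2m)/(\rho T)}\big)$ |
| [12] | i.i.d. | $[-1,1]^m$ | $[0,1]$ | regret $\mathcal O\big(m\sqrt T/(\rho+\beta)\big)$ |
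| This work, reserve $W$ | random order | $\lVert b\rVert_2\le L$ | $\mathbb R$ | ratio $1-\Theta\big(L\log(2m)/W\big)$ |

*Table 1: Comparison of guarantees. The last row includes the case $\rho=\beta=0$.*

### 1.2 Technical Challenges

The analysis in [12] bounds the dual multipliers by a multiple of $1/(\rho+\beta)$. Without a margin no such bound is available, so we work in the primal. As in [17], we solve a linear program on the requests seen so far and let it propose an action. The proposals have the right average consumption. With signed consumption, however, their partial sums can fluctuate by order $\sqrt T$, so some proposals must be rejected.

Rejecting only at a stockout does not work in general. An action that consumes one resource may be the only source of another, so each rejection can cause further ones. With signed rewards, even a slight imbalance between rejected purchases and rejected sales can erase the profit. We therefore keep the partial sums bounded while accepting every proposal with *exactly the same* probability.

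Our invariant is that the accumulated imbalance, conditioned on the unordered collection of past requests, is dominated in convex order by one fixed distribution on a cube. The main lemma shows that this invariant survives any mean-zero step. It is preserved exactly, so no error accumulates with $T$.

### 1.3 Related works

**Online Resource Allocation.** Optimal ratios for random-order packing appear in [17, 15, 2]. The last two papers also treat covering or convex constraints, imposed approximately at the end of the horizon. Li, Sun and Ye [19] allow signed coefficients in random order. They bound additive regret and constraint violation for budgets linear in $T$. Our proposal step is that of Kesselheim, Radke, Tönnis and Vöcking [17], with a different budget schedule.

**Replenishment and Trading.** Besides [12], Chen et al. [11] prove additive regret bounds under exogenous replenishment with positive mean. For closed networks, in which actions relocate single units, Banerjee, Freund and Lykouris [7] obtain multiplicative guarantees with known demand. Kanoria and Qian [16] treat unknown demand under a connectivity assumption.

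For one commodity, Koutsoupias and Lazos [18] obtain a constant fraction of the gain from trade in random order, given an initial item. Aggarwal et al. [1] obtain ratios approaching one for a large initial stock and a known distribution. Azar et al. [6] give logarithmic ratios for trading bundles in adversarial order. We know of no earlier horizon-independent $1-\varepsilon$ guarantee for general signed consumption vectors. Appendix A credits the ideas we take from discrepancy theory.

## 2 Preliminaries

The action set $\mathcal X$ is finite and contains a void action $\varnothing$. An input is a pair $\gamma=(f,b)$ with $f:\mathcal X\to\mathbb R$ and $b:\mathcal X\to\mathcal C$, where $f(\varnothing)=0$ and $b(\varnothing)\le0$. Vector inequalities are coordinatewise. We extend $f$ and $b$ linearly to distributions on $\mathcal X$. At round $t$, the agent sees $\gamma_t=(f_t,b_t)$ and chooses $x_t\in\mathcal X$. Its total reward is $\mathtt{Rew}=\sum_tf_t(x_t)$.

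Let $k$ be the smallest even integer with $2^k\ge2(m+1)$. We consider two known sets $\mathcal C\subset\mathbb R^m$, each with a parameter $\Lambda$.

- In the *Euclidean case*, $\mathcal C$ is the centered ball of radius $L$, and $\Lambda=192\pi kL$.
- In the *box case*, $\mathcal C=[-1,1]^m$ and $\Lambda=C_0\sqrt{m\log(2m)}$, for a sufficiently large universal constant $C_0$.

### 2.1 Random-Order Setting

An adversary fixes a multiset of $T$ inputs, which arrive in uniformly random order. The agent knows $T$ and a per-round budget $\boldsymbol\rho\in\mathbb R^m_{\ge0}$. The benchmark is
$$\mathrm{OPT}=\max\Big\{\sum_{t}f_t(x_t)\;:\;x_1,\dots,x_T\in\mathcal X,\ \sum_tb_t(x_t)\le T\boldsymbol\rho\Big\}\ \ge 0 .$$
By conditioning on the multiset, our guarantees also hold for i.i.d. inputs from an unknown distribution, with $\mathbb E[\mathrm{OPT}]$ as the benchmark. This is the stochastic benchmark of [12]. Non-unique choices are made by fixed measurable rules.

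### 2.2 Reserve

An algorithm *uses reserve $W$* if, with probability one,
$$\sum_{t\in I}b_t(x_t)\le|I|\boldsymbol\rho+W\mathbf 1\qquad\text{for every interval }I\subseteq[T].\tag{1}$$
In particular, an initial budget of $T\boldsymbol\rho+W\mathbf 1$ is never overdrawn. Condition (1) also gives feasibility for a store of capacity $W$ that starts full, receives $\boldsymbol\rho$ per round, and loses any overflow at the end of each round.

### 2.3 Convex Order

For compactly supported laws on $\mathbb R^m$, write $\lambda\preceq\mu$ if $\int F\,d\lambda\le\int F\,d\mu$ for every convex $F:\mathbb R^m\to\mathbb R$. By mollification, it suffices to test $C^1$ convex functions. We use two facts.

- If $\lambda\preceq\mu$ and $\mu$ is supported in a closed cube, then so is $\lambda$. To see this, take $F$ to be the distance to the cube.
- By Strassen's theorem [22], if $\lambda\preceq\mu$, there is a coupling of $U\sim\lambda$ and $Y\sim\mu$ with $\mathbb E[Y\mid U]=U$.

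## 3 Algorithm

Fix $W>4\Lambda$ and set
$$R=\frac W4,\qquad \omega_t=\frac W4\sqrt{\frac tT}.$$
Let $S$ be a multiset of $t$ inputs, with multiplicities $n_\gamma$. Define
$$\mathrm{LP}(S)=\max\Big\{\sum_\gamma n_\gamma f_\gamma(\xi_\gamma)\;:\;\xi_\gamma\in\Delta(\mathcal X),\ \sum_\gamma n_\gamma b_\gamma(\xi_\gamma)\le t\boldsymbol\rho+\omega_t\mathbf 1\Big\}.$$
Fix an optimal solution $\xi^S$ that depends only on $S$. Its average consumption satisfies
$$d(S):=\frac1t\sum_\gamma n_\gamma b_\gamma(\xi^S_\gamma)\le\boldsymbol\rho+\frac{\omega_t}{t}\mathbf 1.\tag{2}$$

**Algorithm 1: Filtered Re-Solving**

Start with $U_0=0$ and the empty multiset $S_0$. For $t=1,\dots,T$:

1. Observe $\gamma_t$ and set $S_t=S_{t-1}+\gamma_t$.
2. Draw a proposal $\tilde x_t\sim\xi^{S_t}_{\gamma_t}$ and set $Z_t=b_t(\tilde x_t)-d(S_t)$.
3. Draw $A_t\in\{0,1\}$ with mean $a^{S_t}_{(\gamma_t,\tilde x_t)}(U_{t-1})$.
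4. Play $x_t=\tilde x_t$ if $A_t=1$, and $x_t=\varnothing$ otherwise.
5. Update the imbalance: $U_t=U_{t-1}+A_tZ_t$.

Given $S_t$, the latest input is a uniformly random element of $S_t$. Hence $Z_t$ has conditional mean zero, and the algorithm knows its conditional law. Section 4.1 uses this to construct the acceptance rules $a^S$.

## 4 Theoretical results

We first construct the acceptance rules. We then state the competitive ratio, the lower bounds and the polynomial-time variant. Complete proofs are in Appendix B.

### 4.1 Bounding the Imbalance

**Lemma 4.1.** *For every $R>\Lambda$, there is a mean-zero law $\mu_R$ on $[-R,R]^m$ with the following property. Let $w$ be a distribution with full support on a finite set $J$. Let $z_j\in2\mathcal C$ satisfy $\sum_jw_jz_j=0$, and let $\lambda_j\preceq\mu_R$ be finitely supported laws. Then there are functions $a_j:\operatorname{supp}\lambda_j\to[0,1]$ such that, if we draw $j\sim w$, then $U\sim\lambda_j$, and then $A\sim\mathrm{Bernoulli}(a_j(U))$, we have*
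$$\mathbb P(A=1\mid j)=1-\frac\Lambda R\quad\text{for every }j,\qquad\qquad \mathrm{law}(U+Az_j)\preceq\mu_R .$$

The step need not be symmetric, and the weights $w_j$ may be arbitrarily small. The law of the current position may also depend on $j$. This matters in random order, because the identity of the last input determines which inputs came before it.

We define the rules $a^S$, together with laws $\lambda_S\preceq\mu_R$, by induction on $|S|$. For the empty multiset, $\lambda_S$ is the point mass at $0$, which is dominated by $\mu_R$ by Jensen's inequality. For $|S|=t\ge1$, apply Lemma 4.1 to the pairs $j=(\gamma,x)$ of positive weight, with
$$w_j=\frac{n_\gamma\,\xi^S_\gamma(x)}t,\qquad z_j=b_\gamma(x)-d(S),\qquad\lambda_j=\lambda_{S-\gamma}.\tag{3}$$
Let $a^S$ be the resulting rule, and let $\lambda_S$ be the law of $U+Az_j$, which is again finitely supported. The construction involves only sub-multisets of $S$, so Algorithm 1 is online.

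### 4.2 Random-Order Setting

**Theorem 4.2.** *For every $T$, every $\boldsymbol\rho\ge0$ and every $W>4\Lambda$, Algorithm 1 uses reserve $W$ and guarantees*
$$\mathbb E[\mathtt{Rew}]\ge\Big(1-\frac{12\Lambda}{W}\Big)\mathrm{OPT}.$$
*More precisely, at every round $t$,*
$$\mathbb E[f_t(x_t)]\ge\Big(1-\frac{4\Lambda}W-\frac\Lambda{\omega_t}\Big)\frac{\mathrm{OPT}}T.\tag{4}$$

The proof uses Lemma 4.1 twice. First, it makes the proposals feasible while preserving an exact fraction of their expected reward. Second, applied to a random sample of the hindsight solution, it shows that $\mathrm{LP}(S_t)$ is nearly $(t/T)\mathrm{OPT}$ or better in expectation.

When there is a positive margin, the algorithm can earn its reserve by waiting.

**Corollary 4.3.** *Consider the box case with $\boldsymbol\rho=\rho\mathbf 1$ and $b(\varnothing)\le-\beta\mathbf 1$, where $\rho,\beta\in[0,1]$ are known and $\nu=\rho+\beta>0$. There is an algorithm that never overdraws the initial budget $\rho T$ and, for arbitrary real rewards, guarantees*
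$$\mathbb E[\mathtt{Rew}]\ge\Big(1-3\sqrt{\frac{12\Lambda}{\nu T}}\Big)\mathrm{OPT}.$$

**Remark 4.4** (Other forms of replenishment). The margin is used only to collect the reserve, so other ways of collecting it work too. This covers stochastic versions of the two extensions proposed in [12].

1. Suppose each resource $i$ has its own known zero-reward action with consumption at most $-\beta_ie_i$. The corollary then holds with $\beta=(\sum_i1/\beta_i)^{-1}$ and an additional relative loss of $m/T$.
2. Suppose inputs are i.i.d., $b(\varnothing)\le0$, and only $\mathbb E[b(\varnothing)]\le-\beta\mathbf 1$ is assumed. The corollary then holds with a larger universal constant.

### 4.3 Lower Bounds

**Theorem 4.5.** *There are universal constants $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $\boldsymbol\rho=0$. Suppose that, for every horizon and every instance with rewards in $\{0,1\}$, an algorithm keeps all prefix consumptions at most $W\mathbf 1$ and earns at least $(1-\varepsilon)\mathrm{OPT}$ in expectation.*

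1. *In the Euclidean case, $W\ge cL\log(2m)/\varepsilon$. This holds even if the algorithm knows the whole arrival sequence.*
2. *In the box case with $m\ge2$, an online algorithm needs $W\ge c\sqrt m\big/\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)$.*

Thus the optimal reserve in the Euclidean case is $\Theta(L\log(2m)/\varepsilon)$. In the worst case, not knowing the future raises the required reserve by only a constant factor.

### 4.4 A Polynomial-Time Variant

The recursion defining $a^S$ ranges over all sub-multisets of $S$. A linear feedback rule avoids it, at the price of a polylogarithmic dependence on $T$.

**Theorem 4.6.** *Consider the Euclidean case with non-negative rewards, and let $0<\varepsilon\le1/5$. There is an algorithm that uses reserve $\mathcal O(L\log^2(2mT/\varepsilon)/\varepsilon)$ and guarantees $\mathbb E[\mathtt{Rew}]\ge(1-5\varepsilon)\mathrm{OPT}$. It performs Steps 1 and 2 of Algorithm 1 and $\mathcal O(m)$ further operations per round.*

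The proof rests on the fact that $(Z_t)$ is a martingale difference sequence in reverse time.

## 5 Discussion and Open Problems

Under random arrivals, near-optimal allocation with replenishment requires a fixed reserve and no per-round margin. Our reward guarantees do not cover adversarial order. Two questions remain open.

- **Efficiency.** Can the horizon-independent reserve of Theorem 4.2 be attained in polynomial time?
- **The box case.** Our upper and lower bounds differ by a factor $\mathcal O(\sqrt{\log(2m)\log(1/\varepsilon)})$. What is the exact order?

## A Additional Related Works

The closest precursor of Lemma 4.1 is due to Smirnov and Vershynin [21]. They keep a *symmetric* random walk in a cube by discarding steps with a Metropolis rule for a squared-cosine density. We use a higher power of the same density. Their rule relies on reversibility, which is unavailable for general mean-zero steps. Their bound is dimension-free, whereas Theorems 4.2 and 4.5 together show that the factor $\log(2m)$ in Lemma 4.1 is necessary.

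Ercan [13] obtains convex-order domination in vector balancing by treating one convex test function at a time and then applying separation. Our proof has the same outer structure. Lemma B.1 is in the spirit of Banaszczyk's line-by-line transformation of convex bodies [8].

Equal acceptance probabilities are familiar from Alaei's magician [4]. The comparison of sampling with and without replacement in Lemma B.3 is Hoeffding's [10]. The feedback rule in Theorem 4.6 adapts the self-balancing walk of Alweiss, Liu and Sawhney [5].

## B Omitted Proofs and Lemmas

### B.1 Omitted Proofs and Lemmas of Section 4.1

**Lemma B.1.** *Let $F:\mathbb R^m\to\mathbb R$ be convex and $C^1$. Let $z\in\mathbb R^m$, $r\in\mathbb R$ and $s>0$, and define*
$$h(y)=\min\{s,\ (r-\langle\nabla F(y),z\rangle)_+\}.$$
*For every bounded random vector $Y$ with mean $\bar y$,*
$$\min\{F(\bar y),\,F(\bar y+z)-r\}\le\mathbb E\big[F(Y)+2h(Y-2z)-3h(Y+2z)\big].$$

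*Proof.* Put $u=h(Y+2z)$ and $v=h(Y-2z)$. By convexity, $r-\langle\nabla F,z\rangle$ is non-increasing in direction $z$, so $0\le u\le v\le s$. Define
$$g(\tau)=F(Y+\tau z)-F(Y)-r\tau .$$
Integrating the derivative gives, for $\tau\in[0,2]$,
$$g(\tau)\le-\tau u\quad\text{if }u>0,\qquad\qquad g(-\tau)\le\tau v\quad\text{if }v<s.$$

If $\tau$ is a bounded random variable with mean $0$ or $1$, Jensen's inequality gives
$$\min\{F(\bar y),F(\bar y+z)-r\}\le\mathbb E F(Y)+\mathbb Eg(\tau).$$
It therefore suffices to find such a $\tau$ with
$$\mathbb Eg(\tau)\le-\mathbb Eu+2\,\mathbb E(v-u).$$
Consider the partition $E_1=\{u>0\}$, $E_2=\{u=0,\ v<s\}$, $E_3=\{u=0,\ v=s\}$, with probabilities $p_1,p_2,p_3$.

- If $p_1\ge1/2$, take $\tau=\mathbb 1_{E_1}/p_1$. It has mean $1$ and lies in $[1,2]$ on $E_1$. Hence $\mathbb Eg(\tau)\le-\mathbb Eu$.
- If $p_1<1/2$ and $p_2\ge1/4$, take $\tau=\mathbb 1_{E_1}-(p_1/p_2)\mathbb 1_{E_2}$. It has mean $0$, and $p_1/p_2\le2$. Hence $\mathbb Eg(\tau)\le-\mathbb Eu+2\mathbb E[v\mathbb 1_{E_2}]$, and $v=v-u$ on $E_2$.
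- Otherwise $p_1<1/2$ and $p_3>1/4$, so $2\mathbb E(v-u)\ge s/2\ge\mathbb Eu$. Take $\tau=0$. ∎

**Lemma B.2.** *Let $R>\Lambda$ and $\delta=\Lambda/(6R)$. There is an even probability density $p$, supported on $[-R,R]^m$, such that for every $v\in4\mathcal C$ the function*
$$e_v(y)=\big(|p(y+v)-p(y)|-\delta p(y)\big)_+$$
*satisfies $\int_{\mathbb R^m} e_v\le\delta/(8(m+1))$.*

*Proof.* We first construct $p$ such that $\psi=p^{1/k}$ is $C^1$ on $\mathbb R^m$ and, for $Y\sim p$ and $v\in4\mathcal C$,
$$\big(\mathbb E|\langle v,\nabla\log p(Y)\rangle|^k\big)^{1/k}\le\frac{\Lambda}{48R}=\frac\delta8.\tag{5}$$

*Euclidean case.* Let $p(y)\propto\prod_i\cos^{2k}(\pi y_i/2R)$ on the cube. Then
$$\partial_i\log p(Y)=-\frac{\pi k}R\,G_i,\qquad G_i=\tan\frac{\pi Y_i}{2R}.$$
The $G_i$ are independent and symmetric. For $2\ell\le k$, the beta integral gives
$$\mathbb EG_i^{2\ell}=\prod_{j=1}^{\ell}\frac{2j-1}{2k+1-2j}\le\frac{(2\ell-1)!!}{k^{\ell}}.$$
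The right side is the corresponding moment of $\mathcal N(0,1/k)$. When we expand $\langle v,G\rangle^k$, only monomials with even exponents have non-zero mean. Comparing term by term with the Gaussian gives
$$\mathbb E\langle v,G\rangle^k\le(k-1)!!\,k^{-k/2}\|v\|_2^k\le\|v\|_2^k.$$
So the left side of (5) is at most $4\pi kL/R=\Lambda/(48R)$.

*Box case.* Let $p(y)\propto\prod_i\exp\big(-1/(1-y_i^2/R^2)\big)$ on the open cube. The variable $V_i=1/(1-Y_i^2/R^2)$ satisfies $\mathbb P(V_i>a)=\mathcal O(e^{-a})$, and $|\partial_i\log p(Y)|\le2V_i^2/R$. Hence $\partial_i\log p(Y)$ has $L^q$ norm $\mathcal O(q^2/R)$ for all $q\ge2$.

For independent centered variables $X_i$, Rosenthal's inequality in the form given in [20] states that
$$\Big\|\sum_iX_i\Big\|_{L^k}\le C\Big(\sqrt k\,\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+k\Big(\sum_i\mathbb E|X_i|^k\Big)^{1/k}\Big),$$
with $C$ universal. Since $|v_i|\le4$ and $m^{1/k}\le2$, the left side of (5) is
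$$\mathcal O\big((\sqrt{km}+k^3)/R\big)=\mathcal O\big(\sqrt{m\log(2m)}/R\big).$$
This gives (5) when $C_0$ is large enough.

*From (5) to the claim.* Let $D(y)=|\psi(y+v)-\psi(y)|$. Minkowski's integral inequality and (5) give
$$\|kD\|_{L^k(\mathbb R^m)}\le k\|\langle v,\nabla\psi\rangle\|_{L^k(\mathbb R^m)}\le\delta/8.$$
By the mean value theorem, $|p(y+v)-p(y)|\le kD(\psi+D)^{k-1}$. Where $D\le\delta\psi/(3k)$, this is at most $\delta\psi^k=\delta p$. Elsewhere $\psi+D\le4kD/\delta$, so it is at most $(\delta/4)(4kD/\delta)^k$. Therefore
$$\int e_v\le\frac\delta4\,2^{-k}\le\frac{\delta}{8(m+1)}.\qquad∎$$

**Proof of Lemma 4.1.** Let $\mu_R$ have the density $p$ of Lemma B.2, and put $\theta=1-\Lambda/R=1-6\delta$. Throughout, $Y\sim\mu_R$ and $U_j\sim\lambda_j$.

*Step 1: reduction to one test function.* For a rule $a=(a_j)$, a $C^1$ convex function $F$ and $r\in\mathbb R^J$, define
$$\Psi(a;F,r)=\sum_jw_j\,\mathbb E\Big[(1-a_j(U_j))F(U_j)+a_j(U_j)\big(F(U_j+z_j)-r_j\big)+\theta r_j\Big]-\mathbb EF(Y).$$
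It suffices to find one rule $a$ with $\Psi(a;F,r)\le0$ for all $(F,r)$. Indeed, $r=0$ then gives the domination, while $F=0$ with arbitrary $r$ gives $\mathbb Ea_j(U_j)=\theta$ for every $j$.

The rules form a finite-dimensional cube, and the pairs $(F,r)$ form a convex cone. The function $\Psi$ is continuous and affine in $a$, and linear in $(F,r)$. By Fan's minimax theorem [14], $\min_a\sup_{F,r}\Psi=\sup_{F,r}\min_a\Psi$. So we may fix $(F,r)$ and minimize over $a$ pointwise. It remains to prove
$$\sum_jw_j(M_j+\theta r_j)\le\mathbb EF(Y),\qquad M_j:=\mathbb E\min\{F(U_j),\,F(U_j+z_j)-r_j\}.\tag{6}$$

*Step 2: reduction to $m+1$ vectors.* The left side of (6) is linear in $w$. Every vertex of the polytope $\{w\in\Delta(J):\sum_jw_jz_j=0\}$ has at most $m+1$ non-zero entries. It suffices to prove (6) at these vertices. Discarding zero weights, we may assume $|J|\le m+1$.

Let $\bar r=\sum_jw_jr_j$. Since $M_j\le\mathbb EF(U_j)\le\mathbb EF(Y)$, inequality (6) holds if $\bar r\le0$. Assume from now on that $\bar r>0$.

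*Step 3: applying Lemma B.1.* Define
$$h_j(y)=\min\{\bar r/w_j,\ (r_j-\langle\nabla F(y),z_j\rangle)_+\},\qquad c_j(y)=\frac{w_jh_j(y)}{\bar r}\in[0,1].$$
We claim that $\sum_jc_j(y)\ge1$ for every $y$. This is clear if some $c_j(y)=1$. Otherwise no truncation occurs, and since $\sum_jw_jz_j=0$,
$$\sum_jw_jh_j(y)\ge\sum_jw_j\big(r_j-\langle\nabla F(y),z_j\rangle\big)=\bar r .$$

For each $j$, couple $U_j$ and $Y$ so that $\mathbb E[Y\mid U_j]=U_j$. Apply Lemma B.1 conditionally on $U_j$, take expectations, and change variables. This gives
$$M_j\le\mathbb EF(Y)-\int h_jK_j,\qquad K_j(y):=3p(y-2z_j)-2p(y+2z_j).$$
By the definition of $e_v$,
$$K_j\ge(1-5\delta)p-3e_{-2z_j}-2e_{2z_j}.$$
Using $\sum_jc_j\ge1$, $0\le c_j\le1$, $5\delta<1$ and Lemma B.2, we obtain
$$\sum_j\int c_jK_j\ge1-5\delta-(m+1)\cdot\frac{5\delta}{8(m+1)}\ge\theta .$$
Hence $\sum_jw_jM_j\le\mathbb EF(Y)-\theta\bar r$, which is (6). ∎

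### B.2 Omitted Proofs and Lemmas of Section 4.2

**Lemma B.3.** *For every $t\in[T]$,*
$$\mathbb E[\mathrm{LP}(S_t)]\ge\Big(1-\frac\Lambda{\omega_t}\Big)\frac tT\,\mathrm{OPT}.$$

*Proof.* The void action gives $\mathrm{LP}\ge0$, so assume $\omega_t>\Lambda$. Index the adversary's inputs by $i\in[T]$. Let $(x_i^*)$ be a hindsight optimum, and put $d^*=\frac1T\sum_ib_i(x_i^*)\le\boldsymbol\rho$.

For $n\in\mathbb R^T_{\ge0}$, let $V(n)$ be the maximum of $\sum_{i,x}y_{i,x}f_i(x)$ over $y\ge0$, subject to
$$\sum_xy_{i,x}=n_i\ \text{ for all }i,\qquad\sum_{i,x}y_{i,x}b_i(x)\le t\boldsymbol\rho+\omega_t\mathbf 1 .$$
The function $V$ is concave. Moreover, $\mathrm{LP}(S_t)$ has the law of $V(\mathbb 1_H)$ for a uniformly random $t$-subset $H\subseteq[T]$.

Draw independent uniform indices $i_1,\dots,i_t$, and let $N$ be their vector of counts. Apply Lemma 4.1 $t$ times in succession, starting from position $0$. Use radius $\omega_t$, weights $1/T$ and steps $z_i=b_i(x_i^*)-d^*$, and take every $\lambda_i$ to be the law of the current position. This produces $A_1,\dots,A_t\in\{0,1\}$ with
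$$\mathbb P(A_s=1\mid i_s)=1-\frac\Lambda{\omega_t},\qquad \sum_sA_sz_{i_s}\in[-\omega_t,\omega_t]^m .$$
Play $x^*_{i_s}$ when $A_s=1$ and $\varnothing$ otherwise. This consumes at most $t\boldsymbol\rho+\omega_t\mathbf 1$, so it is feasible for $V(N)$. Thus
$$\mathbb EV(N)\ge\Big(1-\frac\Lambda{\omega_t}\Big)\frac tT\mathrm{OPT}.$$

Finally, given $N$, choose $H$ uniformly among the $t$-subsets that contain the support of $N$. By symmetry, $H$ is uniform and $\mathbb E[N\mid H]=\mathbb 1_H$. Jensen's inequality gives $\mathbb EV(\mathbb 1_H)\ge\mathbb EV(N)$. ∎

**Proof of Theorem 4.2.**

*The invariant.* We show by induction on $t$ that, if the algorithm is fed a uniformly random ordering of a multiset $S$ of size $t$, then $U_t\sim\lambda_S$.

The pair $j=(\gamma_t,\tilde x_t)$ has the law $w$ in (3). Given $j=(\gamma,x)$, the first $t-1$ inputs are a uniformly random ordering of $S-\gamma$. This holds because the proposal depends only on $S$, $\gamma$ and fresh randomness. By induction, $U_{t-1}$ has conditional law $\lambda_{S-\gamma}$. Round $t$ is therefore exactly the experiment that defines $\lambda_S$.

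Conditionally on $S_t$, the actual first $t$ inputs are in uniformly random order. Consequently,
$$\|U_t\|_\infty\le R\ \text{ almost surely},\qquad\mathbb P(A_t=1\mid S_t,\gamma_t,\tilde x_t)=1-\frac{4\Lambda}W.\tag{7}$$

*Feasibility.* Since $b_t(\varnothing)\le0$ and the right side of (2) is non-negative,
$$b_t(x_t)\le A_t\big(Z_t+d(S_t)\big)\le U_t-U_{t-1}+\boldsymbol\rho+\frac{\omega_t}t\mathbf 1.$$
Sum this over an interval. By (7), the telescoping terms contribute at most $2R=W/2$ in each coordinate. Also,
$$\sum_{t\le T}\frac{\omega_t}t=\frac W4\sum_{t\le T}\frac1{\sqrt{tT}}\le\frac W2.$$
This proves (1).

*Reward.* We have $f_t(x_t)=A_tf_t(\tilde x_t)$ and $\mathbb E[f_t(\tilde x_t)\mid S_t]=\mathrm{LP}(S_t)/t$. The acceptance probability in (7) is exact. So, whatever the signs of the rewards,
$$\mathbb E[f_t(x_t)]=\Big(1-\frac{4\Lambda}W\Big)\frac{\mathbb E[\mathrm{LP}(S_t)]}t.$$
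Lemma B.3 now gives (4). The bound on $\mathbb E[\mathtt{Rew}]$ follows by summing over $t$ and using
$$\frac1T\sum_{t\le T}\frac\Lambda{\omega_t}=\frac{4\Lambda}W\sum_{t\le T}\frac1{\sqrt{tT}}\le\frac{8\Lambda}W.\tag{8}$$
∎

**Proof of Corollary 4.3.** Let $\varepsilon=\sqrt{12\Lambda/(\nu T)}$. If $\varepsilon\ge1/3$, always playing $\varnothing$ suffices. Otherwise set $n=\lceil\varepsilon T\rceil$ and $W=\nu n$. Since $\varepsilon T\ge1$, we have $n/T\le2\varepsilon$. Also $12\Lambda/W\le\varepsilon$.

Simulate Algorithm 1 from round $1$. Play $\varnothing$ in the first $n$ rounds, and follow the simulation afterwards. By (1), the consumption of each resource up to a round $t>n$ is at most
$$-\beta n+\rho(t-n)+W=\rho t.$$
Summing (4) over $t>n$ and using (8) gives a ratio of at least $1-n/T-12\Lambda/W\ge1-3\varepsilon$. ∎

**Proof of Remark 4.4.** Keep $\varepsilon<1/3$ and $n$ as above.

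For the first claim, replace the waiting phase by $\lceil\beta n/\beta_i\rceil$ plays of the replenishing action of each resource $i$. This takes between $n$ and $n+m$ rounds and yields at least $\beta n$ units of each resource. The rest of the proof is unchanged.

For the second claim, play $\varnothing$ for $n$ rounds. The terms $\rho-b_{t,i}(\varnothing)$ lie in $[0,2]$ and have mean at least $\nu$. By the Chernoff bound, their sum is at least $\nu n/2$ for every $i$, except with probability at most $me^{-\nu n/16}$. This probability is $\mathcal O(\varepsilon)$ because $\nu n\ge12\Lambda/\varepsilon$.

On failure, keep playing $\varnothing$. On success, run the first $T-n$ rounds of a fresh copy of Algorithm 1 with horizon $T$ and reserve $\nu n/2$. Feasibility follows from (1) as before. The new inputs are independent of the waiting phase, so (4) applies with $\mathbb E[\mathrm{OPT}]$ and gives ratio $1-\mathcal O(\varepsilon)$. ∎

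### B.3 Omitted Proofs of Section 4.3

**Proof of Theorem 4.5.**

*Part 1.* By scaling, take $L=1$. We use the following standard estimate. There is a universal $c_0>0$ such that, for $m\ge2$, $\tau\ge\ln m$ and independent $N_1,\dots,N_m\sim\mathrm{Bin}(\tau,1/2)$,
$$\mathbb E\min_iN_i\le\frac\tau2-c_0\sqrt{\tau\ln m}.\tag{9}$$

Each input has one non-void action. For each $i\in[m]$, there are $\tau$ *supplies*, with reward $0$ and consumption $-e_i$. There are also $m\tau$ *sales*, with reward $1$ and consumption $\mathbf 1/m$. The void action has zero consumption. Accepting everything has zero net consumption, so $\mathrm{OPT}=m\tau$.

Generate the order by independent uniform arrival times in $[0,1]$. Let $N_i$ count the supplies of resource $i$ that arrive by time $1/2$, and let $N_0$ count the sales that arrive by then. At most $m(W+\min_{i\in[m]}N_i)$ of these sales can be accepted, even with knowledge of the future. For $m\ge2$, (9) therefore gives
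$$\varepsilon m\tau\ \ge\ \mathrm{OPT}-\mathbb E[\mathtt{Rew}]\ \ge\ m\big(c_0\sqrt{\tau\ln m}-W\big).$$

Take $\tau=\lfloor c_0^2\ln m/(4\varepsilon^2)\rfloor$, which is at least $\ln m$ when $\varepsilon\le c_0/4$. Then $\varepsilon\tau\le\frac{c_0}2\sqrt{\tau\ln m}$, and so
$$W\ge\frac{c_0}2\sqrt{\tau\ln m}\ge\frac{c_0^2\ln m}{8\varepsilon}.$$

For $m=1$, the expected number of rejected sales is at least
$$\mathbb E(N_0-N_1)_+-W=\frac\tau2-\mathbb E\min\{N_0,N_1\}-W.$$
The same calculation then applies with $\ln2$ in place of $\ln m$.

*Part 2.* Let $d=\lfloor m/2\rfloor$. At round $t$, draw $\sigma_t$ uniformly from $\{\pm1\}^d$, independently of the past. The non-void action has reward $1$ and consumption $(\sigma_t,-\sigma_t)$, padded with a zero if $m$ is odd. The void action has zero consumption. The assumed guarantee applies to these i.i.d. inputs by conditioning on their multiset. Pairing opposite inputs shows that $\mathbb E[\mathrm{OPT}]/T\to1$ as $T\to\infty$.

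Let $A_t$ indicate acceptance, and put $q_t=\mathbb P(A_t=0)$ and $Q_t=\sum_{s\le t}A_s\sigma_s$. Feasibility gives $\|Q_t\|_2^2\le dW^2$. So $X_t=\langle Q_{t-1},\sigma_t\rangle$ is centered and satisfies $\mathbb Ee^{aX_t}\le e^{a^2dW^2/2}$ for all $a$.

When $q_t>0$, Jensen's inequality gives
$$\exp\big(a\,\mathbb E[X_t\mid A_t=0]\big)\le e^{a^2dW^2/2}/q_t.$$
Optimizing over $a>0$ yields
$$\mathbb E[(1-A_t)X_t]\le W\sqrt{2d}\,\varphi(q_t),\qquad\varphi(q):=q\sqrt{\ln(1/q)},\quad\varphi(0):=0 .$$
Therefore
$$\mathbb E\|Q_t\|_2^2-\mathbb E\|Q_{t-1}\|_2^2=d(1-q_t)-2\mathbb E[(1-A_t)X_t]\ge d(1-q_t)-2W\sqrt{2d}\,\varphi(q_t).$$

The function $\varphi$ is concave on $[0,1]$ and increasing on $[0,e^{-1/2}]$. Summing over $t$, with $\bar q=\frac1T\sum_tq_t$, gives
$$\frac{dW^2}T\ge d(1-\bar q)-2W\sqrt{2d}\,\varphi(\bar q).$$
The guarantee implies $\limsup_{T\to\infty}\bar q\le\varepsilon$. For $\varepsilon\le1/2$, letting $T\to\infty$ gives
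$$W\ge\frac{(1-\varepsilon)\sqrt d}{2\sqrt2\,\varepsilon\sqrt{\ln(1/\varepsilon)}}.\qquad∎$$

### B.4 Omitted Proofs of Section 4.4

**Proof of Theorem 4.6.** Set
$$q=\Big\lceil\ln\frac{(m+1)T^3}\varepsilon\Big\rceil,\qquad\sqrt\eta=\frac{\varepsilon}{12qL},\qquad R=\frac{\max\{72q^2L,\,2\Lambda\}}\varepsilon,\qquad W=4R.$$
Run Algorithm 1 with the acceptance probability
$$a_t=1-\varepsilon-\eta\langle U_{t-1},Z_t\rangle.$$
*Halt* at the first round in which $\eta|\langle U_{t-1},Z_t\rangle|>\varepsilon$ or the update would give $\|U_t\|_\infty>R$. Play $\varnothing$ in that round and in all later rounds. Feasibility follows exactly as in the proof of Theorem 4.2.

*Halting is unlikely.* For the analysis, continue the recursion for all $T$ rounds. Let $A_t$ be Bernoulli with mean $a_t$ when $a_t\in[0,1]$, and set $A_t=a_t$ otherwise. With $\zeta_t=A_t-a_t\in[-1,1]$,
$$U_t=(I-\eta Z_tZ_t^\top)U_{t-1}+(1-\varepsilon+\zeta_t)Z_t.$$

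Let $\mathcal G_t$ be the $\sigma$-field generated by $S_t$ and $(\gamma_s,\tilde x_s)_{s>t}$. These $\sigma$-fields decrease in $t$. The vector $Z_t$ is $\mathcal G_{t-1}$-measurable, and $\mathbb E[Z_t\mid\mathcal G_t]=0$.

Fix $t$ and a $\mathcal G_t$-measurable vector $v_t$ with $\|v_t\|_2\le V$, where $V$ is a constant. For $s=t,\dots,1$, define
$$y_s=\langle v_s,Z_s\rangle,\qquad v_{s-1}=v_s-\eta y_sZ_s.$$
Each $v_s$ is $\mathcal G_s$-measurable, and unrolling the recursion gives
$$\langle v_t,U_t\rangle=(1-\varepsilon)\sum_{s\le t}y_s+\sum_{s\le t}\zeta_sy_s.$$
Since $\eta\|Z_s\|_2^2\le1$, we have $\|v_{s-1}\|_2^2\le\|v_s\|_2^2-\eta y_s^2$. Hence $\sum_sy_s^2\le V^2/\eta$.

The $y_s$ are martingale differences in reverse time. Conditionally on all inputs and proposals, the $\zeta_sy_s$ are martingale differences in forward time. Burkholder's inequality [9] states that, for martingale differences $D_s$ and $q\ge2$,
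$$\Big\|\sum_sD_s\Big\|_{L^q}\le(q-1)\Big\|\Big(\sum_sD_s^2\Big)^{1/2}\Big\|_{L^q}.$$
Applying it to both sums gives $\|\langle v_t,U_t\rangle\|_{L^q}\le2qV/\sqrt\eta$. By Markov's inequality,
$$\mathbb P\big(|\langle v_t,U_t\rangle|>6qV/\sqrt\eta\big)\le3^{-q}.$$

Apply this with $v_t=Z_{t+1}$ and $V=2L$, for which the threshold equals $\varepsilon/\eta$. Apply it also with $v_t=e_i$ and $V=1$, for which the threshold is at most $R$. A union bound gives
$$\mathbb P(\text{halt})\le(m+1)T\,3^{-q}\le\varepsilon/T^2.$$

*Reward.* Let $M=\sum_t\mathbb Ef_t(\tilde x_t)$, and let $f^*$ be the largest reward in the instance. Lemma B.3 and (8) give $M\ge(1-\varepsilon)\mathrm{OPT}$. Since $\omega_T\ge L$, any single action is feasible in $\mathrm{LP}(S_T)$. Hence we also have $M\ge f^*/T$.

Let $H_t$ be the event $\eta|\langle U_{t-1},Z_t\rangle|\le\varepsilon$. On $H_t$ we have $a_t\in[1-2\varepsilon,1]$, and if $H_t$ fails then the algorithm halts by round $t$. Since rewards are non-negative,
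$$\begin{aligned}\mathbb E[\mathtt{Rew}]&\ge\sum_t\mathbb E\big[\mathbb 1_{H_t}A_tf_t(\tilde x_t)\big]-Tf^*\,\mathbb P(\text{halt})\\&\ge(1-2\varepsilon)M-2Tf^*\,\mathbb P(\text{halt})\\&\ge(1-4\varepsilon)M\ \ge\ (1-5\varepsilon)\mathrm{OPT}.\qquad∎\end{aligned}$$
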